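\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbf{E}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Estimating Spillover Effects \\ from the Zero-Imputed Share Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Setting the share of treated neighbors to zero for isolated nodes biases spillover regressions, and the known remedies require knowing which zeros were imputed. This paper asks what can be recovered when degrees are unobserved, assuming Bernoulli($p$) assignment and spillovers from exchangeable direct neighbors. For rational $p\neq1/2$, every binned, polynomial, spline or trimmed regression on the imputed share with rational cutoffs is confounded once enough degrees occur. Yet if mean outcomes at each degree are linear in own treatment and the number of treated neighbors, the spillover effect is identified at every degree of three or more, though in general not at degrees one and two. In that model, for all but six values of $p$, instrumenting with a smooth function of the share reproduces the regression on units with at least three neighbors, without knowing who they are.
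\end{abstract}

\section{Introduction}
An experiment is run on $N$ units joined by an undirected network without self-links. Treatments $D_i$ are independent, with $\Pr(D_i=1)=p\in(0,1)$ and $q\equiv1-p$. Unit $i$ has outcome $Y_i$ and degree $\gamma_i$, and $T_i$ of its $\gamma_i$ neighbors are treated. The share of treated neighbors does not exist for an isolated node, so applied work often uses the imputed share\footnote{Examples include \citet{dupas} and \citet{godlonton}. Our $S_i$ is the variable $\bar D_i^*$ of \citet{kim}, whose names for the two regressions we keep.}
\[
S_i\equiv\begin{cases}T_i/\gamma_i&\text{if }\gamma_i>0,\\ 0&\text{if }\gamma_i=0.\end{cases}
\]
\citet{kim} compares two ways of using it:
\begin{align}
Y_i&=\eta_0+\eta_dD_i+\eta_{\bar d}S_i+u_i\quad\text{on all units},\tag{$\bar D^*$-regression}\\
Y_i&=\beta_0+\beta_dD_i+\beta_{\bar d}S_i+u_i\quad\text{on units with }\gamma_i>0.\tag{$\bar D$-regression}
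\end{align}
The first is confounded by degree. The second identifies a weighted average of spillover effects and needs no control for degree, because the share has mean $p$ at every positive degree.

The second regression still uses the degree, since it selects the sample on it. Consider an analyst who inherits the constructed regressor but not the network. For this analyst, $S_i=0$ may mean no neighbors or no treated neighbors. Dropping all the zeros selects on the treatment and creates a new bias. Recentering the regressor at its conditional mean, as proposed by \citet{borusyak}, again requires knowing who is isolated.

This paper asks whether the imputation can be undone from the distribution of $(Y_i,D_i,S_i)$ alone.\footnote{Work on incomplete network data uses other information. \citet{davezies} use variation in group size, \citet{lewbel} use a linear model observed in many groups, \citet{zhang} uses mismeasured links, and \citet{tseng} uses counts of contacts by trait. We know of no earlier identification analysis in which the share is the only network variable.} Throughout, spillovers come from exchangeable direct neighbors, and outcomes may depend on degree in an arbitrary way. The answer has three parts.

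First, the usual flexible regressions cannot undo it. If $p$ is rational and differs from $1/2$, a piecewise polynomial function of the share with rational knots has the same mean at all positive degrees only if it is affine. Kim's finding that no degree control is needed is therefore special to the linear specification. With imputed zeros, every specification in this class is confounded once enough degrees occur. The balanced design is an exception: if $p=1/2$, it suffices to drop the shares equal to zero \emph{and} those equal to one.

Second, most spillover effects are nevertheless identified. In Kim's model, where mean outcomes at each degree are linear in $(D_i,T_i)$, an exactly recorded share identifies the degree distribution, all direct effects, and the spillover effect at every degree of three or more. Degrees may be unbounded. If degrees zero, one and two all occur and their outcome distributions overlap, the effects at degrees one and two are not identified, and neither is $\beta_{\bar d}$. For polynomial responses, the dividing line is given by Euler's totient function.

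Third, the identified effects can be estimated in a way that tolerates rounding. The identification argument uses the denominator of $S_i$ in lowest terms, which rounding destroys.\footnote{\citet{johnston} and \citet{trifonov} describe how ratios of counts pile up at fractions with small denominators. They compute the distribution of the ratio from that of the counts. We solve an inverse problem.} However, unless $p$ has denominator $3$, $4$ or $6$, there is an infinitely differentiable function $h^*$, depending only on $p$, with the following property. In Kim's model, instrumenting $S_i$ by $h^*(S_i)$ in the full population gives exactly the $\bar D$-regression coefficient of the subpopulation $\gamma_i\ge3$. We also drop linearity, and show that continuous instruments that avoid negative weights can cover exactly the degrees above $1/\min(p,q)$.\footnote{\citet{vazquez} and \citet{leung24} study when spillover regressions and exposure contrasts are convex averages of causal effects. In their settings the groups or neighborhoods are observed.}

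Section 2 treats flexible regressions. Section 3 gives the identification results and the instruments. Section 4 works through a numerical example, and Section 5 concludes. The appendix contains the proofs.

\section{Omitted variable bias in flexible share regressions}
Treatments are drawn independently of the network, and $i$ denotes a randomly chosen unit. Write $\pi_n\equiv\Pr(\gamma_i=n)$ and $b_n(t)\equiv\binom ntp^tq^{n-t}$. Given $\gamma_i=n$, the share is distributed as $X_n$, where $nX_n$ is Binomial$(n,p)$ and $X_0=0$. For a function $h$ on $[0,1]$, put $B_nh\equiv\E\{h(X_n)\}$, so that
\[
B_0h=h(0),\qquad B_nh=\sum_{t=0}^nb_n(t)h(t/n)\quad(n\ge1).
\]
Any slope in a regression on functions of the share can be written as $\E\{h(S_i)Y_i\}$ for some $h$. If treatments have no effect and $Y_i=\theta(\gamma_i)$, this slope equals $\sum_n\pi_n\theta(n)B_nh$. It is zero for every bounded $\theta$ only if $B_nh=0$ at each degree that occurs. We call $h$ \emph{degree-centered} if $B_nh=0$ for all $n\ge0$. The function $x-p$ fails only at $n=0$. \emph{Can a more flexible specification repair that one failure?}

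Call $h$ \emph{piecewise polynomial} if there are rational knots $0=z_0<\dots<z_M=1$ such that $h$ is a polynomial between consecutive knots. The values at the knots are unrestricted. A \emph{flexible share regression} is
\[
Y_i=\zeta_0+\zeta_dD_i+\zeta'f(S_i)+u_i\quad\text{on units with }S_i\in A,
\]
where the indicator of $A$ and the finitely many components of $f$ are piecewise polynomial. This covers bins, thresholds, polynomials, splines, a dummy for a zero share, and trimming.

\begin{theorem}[Flexible specifications are confounded]\label{t1}
Let $p\neq1/2$ be rational.
\begin{enumerate}
\item[(i)] If $h$ is piecewise polynomial and $B_nh=0$ for all sufficiently large $n$, then $h(x)=c(x-p)$ on $[0,1]$ for a constant $c$.
\item[(ii)] For each $(f,A)$ there is a finite $K$ with the following property. Suppose $\pi_0,\dots,\pi_K>0$, $\Pr(S_i\in A)>0$, and the regressors are not collinear on $A$. Then for every vector $a\neq0$ and every real number $v$, there is a bounded $\theta$ such that $Y_i=\theta(\gamma_i)$ gives the population coefficient $a'\zeta=v$.
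\end{enumerate}
\end{theorem}

Thus no coefficient, and no contrast of coefficients, is protected against degree confounding. The result also matters when there are no isolated nodes. If $\pi_0=0$ and $\pi_1,\dots,\pi_K>0$, the proof shows that the only protected contrasts are multiples of $\beta_{\bar d}$.\footnote{$B_nh$ is the Bernstein polynomial of $h$ evaluated at $p$. \citet{bb} show that a continuous function is affine on any interval throughout which its Bernstein polynomials converge to it at rate $o(1/n)$. Here the information concerns one point only, and Theorem \ref{t4} shows that part (i) is false for smooth functions.}

Both restrictions on $p$ are needed. If $p=1/2$, symmetry shows that
\begin{equation}\label{trim}
h(x)=(x-\tfrac12)\,1\{0<x<1\}
\end{equation}
is degree-centered. It corresponds to the linear regression on units with $0<S_i<1$. For the two irrational values of $p$ with $pq=1/6$, the quartic $h(x)=x(1-x)(1-2x)(x-p)$ is degree-centered.\footnote{For $n\ge1$, $B_nh$ is at most cubic in $1/n$, with constant term $h(p)=0$. It vanishes at $n=1,2$, and $B_3h=\frac29pq(\frac13-2pq)=0$. So it vanishes identically.}

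\section{What does the imputed share identify?}
We use the potential outcomes framework of \citet{leung20} and \citet{kim}.

\begin{assumption}[Shape restrictions]\label{a1}\
\begin{enumerate}
\item[(A1)] Potential outcomes have the form $Y_i(d,t)$, where $d$ is own treatment and $t\in\{0,\dots,\gamma_i\}$ is the number of treated neighbors. The observed outcome $Y_i=Y_i(D_i,T_i)$ has a finite mean. Write $m_n(d,t)\equiv\E\{Y_i(d,t)\mid\gamma_i=n\}$.
\item[(A2)] The spillover effect $\lambda^{se}(d,t,n)\equiv m_n(d,t)-m_n(d,t-1)$ does not depend on $d$.
\item[(A3)] It does not depend on $t$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Randomization]\label{a2}
Treatments are iid Bernoulli$(p)$ and independent of the network and the potential outcomes.
\end{assumption}

Under Assumption \ref{a1}, $m_n(d,t)=\theta^{00}(n)+\mu^{de}(n)d+\lambda^{se}(n)t$, where the baseline $\theta^{00}$, the direct effect $\mu^{de}$ and the spillover effect $\lambda^{se}$ are arbitrary functions of degree. A quantity is \emph{identified} if it is determined by the distribution of $(Y_i,D_i,S_i)$.

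The negative results use a mild condition. Outcomes \emph{overlap} on a finite set of degrees if there are $\delta>0$ and a nondegenerate distribution $Q$ such that
\[
\Pr\{Y_i(d,t)\in\cdot\mid\gamma_i=n\}\ge\delta Q(\cdot)
\]
for all $n$ in the set and all $d,t$. This holds with normal errors, and for binary outcomes whose success probabilities lie in $(0,1)$.

\begin{theorem}[Identification from degree three]\label{t2}
Let Assumptions \ref{a1} and \ref{a2} hold, with any $p\in(0,1)$.
\begin{enumerate}
\item[(i)] The degree distribution is identified, including the fraction $\pi_0$ of isolated nodes. So is $\mu^{de}(n)$ whenever $\pi_n>0$.
\item[(ii)] $\theta^{00}(n)$ and $\lambda^{se}(n)$ are identified for every $n\ge3$ with $\pi_n>0$.
\item[(iii)] If $\pi_0,\pi_1,\pi_2>0$ and outcomes overlap on $\{0,1,2\}$, the identified set for $(\lambda^{se}(1),\lambda^{se}(2))$ contains a neighborhood of the true value, and $\beta_{\bar d}$ is not identified.
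\end{enumerate}
\end{theorem}

The reason is arithmetic. A share equal to $a/n$ in lowest terms can only come from the degrees $n,2n,3n,\dots$. Once the higher multiples are accounted for, each such share reveals one point on the response line of degree $n$. For $n\ge3$ there are at least two of them, $1/n$ and $(n-1)/n$. Degree two has only the share $1/2$. Degree one has the shares $0$ and $1$, but the imputation mixes the isolated nodes into the first. With unbounded degrees there is no largest multiple from which to start, and the proof supplies a contraction argument for the tail.

The same count settles nonlinear responses. Let $\varphi(n)$ be the number of integers in $\{1,\dots,n\}$ that are coprime to $n$. To avoid confusion with network degree, we call the highest power in a polynomial its order.

\begin{theorem}[Polynomial responses]\label{t3}
Assume (A1) and Assumption \ref{a2}, and suppose every $m_n(d,\cdot)$ is a polynomial of order at most $r$, for a known $r\ge1$. Let $n\ge1$ and $\pi_n>0$.
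\begin{enumerate}
\item[(i)] If $\varphi(n)>r$, then $m_n$ is identified.
\item[(ii)] If $\varphi(n)\le r$, then $\lambda^{se}(d,1,n)$ is not identified, provided that zero and all divisors of $n$ occur as degrees and outcomes overlap on them.
\end{enumerate}
\end{theorem}

With quadratic responses, for example, the degrees that can be lost are $1,2,3,4$ and $6$.

We turn to estimation. Take a bounded degree-centered $h$ with $\E\{h(S_i)S_i\}\neq0$, and run the $\bar D^*$-regression with $h(S_i)$ as an instrument for $S_i$. The instrument has mean zero and is independent of $D_i$, so the coefficient on $S_i$ is
\[
\beta(h)\equiv\frac{\E\{h(S_i)Y_i\}}{\E\{h(S_i)S_i\}}.
\]
Define
\[
W_h(t,n)\equiv\sum_{s=t}^nb_n(s)h(s/n),\qquad L_nh\equiv\frac{n}{pq}\E\{(X_n-p)h(X_n)\},
\]
and let $\bar\lambda(t,n)\equiv q\lambda^{se}(0,t,n)+p\lambda^{se}(1,t,n)$. Sum by parts within each degree, as in \citet{ai}. The baselines drop out because $B_nh=0$, so under (A1) and Assumption \ref{a2},
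\begin{equation}\label{iv1}
\beta(h)=\frac{\sum_{n\ge1}\pi_n\sum_{t=1}^nW_h(t,n)\bar\lambda(t,n)}{\sum_{n\ge1}\pi_n\sum_{t=1}^nW_h(t,n)/n}.
\end{equation}
Since $\sum_{t=1}^nW_h(t,n)=pq\,L_nh$, adding (A2) and (A3) gives
\begin{equation}\label{iv2}
\beta(h)=\frac{\sum_{n\ge1}\pi_n(L_nh)\lambda^{se}(n)}{\sum_{n\ge1}\pi_n(L_nh)/n}.
\end{equation}
Kim's formula for $\beta_{\bar d}$ is \eqref{iv2} with every $L_nh$ replaced by one. \emph{How close can a smooth instrument come to these weights?}

\begin{theorem}[Weights attainable by smooth instruments]\label{t4}
Let $p\in(0,1)$, and let $(\omega_n)_{n\ge1}$ be a real sequence that is eventually constant. A degree-centered $h\in C^\infty[0,1]$ with $L_nh=\omega_n$ for all $n\ge1$ exists if and only if $\omega_1=\omega_2=0$ and
\begin{equation}\label{exc}
\omega_3=0\ \text{ if }p\in\{\tfrac13,\tfrac23\},\qquad
\omega_4=0\ \text{ if }p\in\{\tfrac14,\tfrac34\},\qquad
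\omega_6=\tfrac{175}{108}\,\omega_3\ \text{ if }p\in\{\tfrac16,\tfrac56\}.
\end{equation}
These conditions are necessary even if $h$ is only continuous.

In particular, for $p$ outside these six values there is a degree-centered $h^*\in C^\infty[0,1]$, depending only on $p$, such that under Assumptions \ref{a1} and \ref{a2} and $\Pr(\gamma_i\ge3)>0$,
\begin{equation}\label{main}
\beta(h^*)=\E\{w(\gamma_i)\gamma_i\lambda^{se}(\gamma_i)\mid\gamma_i\ge3\},\qquad
w(\gamma_i)=\frac{1/\gamma_i}{\E(1/\gamma_i\mid\gamma_i\ge3)}.
\end{equation}
\end{theorem}

The right side of \eqref{main} is the $\bar D$-regression coefficient for units with at least three neighbors. The analyst cannot form that subsample, since units with share $0$, $1/2$ or $1$ may or may not belong to it. For the same values of $p$, choosing $\omega_n=1\{n=k\}$ gives $\beta(h)=k\lambda^{se}(k)$ for any single degree $k\ge3$ that occurs. At the six exceptional values, one weight of $h^*$ has to be changed as in \eqref{exc}, and all weights remain nonnegative.

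Without (A3), a causal reading of \eqref{iv1} needs more than $L_nh\ge0$. Call a degree-centered $h$ \emph{sign-preserving} if $W_h(t,n)\ge0$ for all $1\le t\le n$. In that case $\beta(h)$ is a convex average of the effects $n\bar\lambda(t,n)$ under (A1) and Assumption \ref{a2} alone.

\begin{theorem}[Unrestricted responses]\label{t5}
Let $p\in(0,1)$ and $n_p\equiv\lfloor1/\min(p,q)\rfloor$.
\begin{enumerate}
\item[(i)] Every continuous sign-preserving $h$ has $W_h(t,n)=0$ for all $1\le t\le n\le n_p$.
\item[(ii)] There is a sign-preserving $h\in C^\infty[0,1]$ with $L_nh>0$ for every $n>n_p$.
\end{enumerate}
\end{theorem}

If one unit in ten is treated, such an instrument must ignore every unit with ten or fewer neighbors. If $p=1/2$, only degrees one and two are lost. The trimmed regression \eqref{trim} is then also sign-preserving, with $L_nh=1-n2^{1-n}$.

Finally, smoothness makes the instruments usable on one network with rounded shares.

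\begin{proposition}\label{p1}
Fix $p$ and a degree-centered $h\in C^\infty[0,1]$, and assume (A1) and Assumption \ref{a2}. Consider a sequence of fixed networks with maximum degrees $\Delta_N$ and fixed, uniformly bounded potential outcomes, along which $\E\{h(S_i)S_i\}$ is bounded away from zero. Suppose the recorded shares lie in $[0,1]$ and are within $\epsilon_N$ of $S_i$. If $\epsilon_N+\Delta_N/\sqrt N\to0$, the instrumental variable estimator computed from the recorded shares equals $\beta(h)+O_p(\epsilon_N+\Delta_N/\sqrt N)$.
\end{proposition}

\section{Numerical demonstrations}
This section compares the obvious repairs with the instrument. All entries are population coefficients computed from binomial probabilities, so there is no simulation error.

\paragraph{Data Generating Process} Degrees $0,\dots,4$ have probabilities $0.10$, $0.25$, $0.30$, $0.25$ and $0.10$. As in the simulations of \citet{kim}, a tenth of the units are isolated and the mean degree is two. Outcomes follow Design 1 of that paper,
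\[
Y_i=1+\gamma_i+D_i+\frac{c}{1+\gamma_i}T_i+\varepsilon_i,\qquad c\in\{0,-0.5\},
\]
with independent standard normal errors. We take $p=1/2$ and $p=1/5$.

\paragraph{Estimators} We consider the $\bar D^*$-regression, the same regression without the zeros, the same regression without the zeros and ones, and the instrument $h^*$. The $\bar D$-regression is an infeasible benchmark. On the shares that occur here, the equations $B_nh^*=0$ and $L_nh^*=1\{n\ge3\}$ determine the instrument. It vanishes at $0$, $1/2$ and $1$, and
\[
h^*(\tfrac14)=-\frac1{8q^2},\qquad h^*(\tfrac13)=-\frac1{3q},\qquad h^*(\tfrac23)=\frac1{3p},\qquad h^*(\tfrac34)=\frac1{8p^2}.
\]

\begin{table}[h]
\centering
\caption{Population spillover coefficients}\label{tab}
\medskip
\begin{tabular}{lrrrr}
\toprule
&\multicolumn{2}{c}{$p=1/2$}&\multicolumn{2}{c}{$p=1/5$}\\
\cmidrule(lr){2-3}\cmidrule(lr){4-5}
&$c=0$&$c=-0.5$&$c=0$&$c=-0.5$\\
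\midrule
$\bar D^*$-regression&$0.669$&$0.362$&$0.471$&$0.167$\\
Dropping $S_i=0$&$-1.961$&$-2.217$&$-2.798$&$-3.028$\\
Dropping $S_i\in\{0,1\}$&$0$&$-0.384$&$-2.873$&$-3.209$\\
Instrument $h^*$&$0$&$-0.381$&$0$&$-0.381$\\
\midrule
$\bar D$-regression on $\gamma_i\ge3$ (infeasible)&$0$&$-0.381$&$0$&$-0.381$\\
$\bar D$-regression on $\gamma_i\ge1$ (infeasible)&$0$&$-0.302$&$0$&$-0.302$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Results} In Table \ref{tab}, dropping the zeros is worse than keeping them: with no spillovers, the bias changes sign and becomes about three to six times as large. Dropping the ones as well removes the bias at $p=1/2$ but not at $p=1/5$. The instrument matches its infeasible benchmark in every column. This costs precision. The part of the standard error that is due to $\varepsilon_i$ is $1.88$ times that of the regression on $\gamma_i\ge3$ when $p=1/2$, and $2.52$ times when $p=1/5$.

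\section{Concluding remarks}
When degrees are available, isolated nodes should be removed or the regressor recentered. When only the imputed share survives, Kim's model still identifies the spillover effect at every degree from three upward, while the effects at degrees one and two are in general lost. In a balanced experiment, deleting the shares zero and one gives a convex average of the remaining effects. At any other rational treatment probability, no piecewise polynomial specification with rational knots works for all degree distributions, but a smooth instrument does.

The results rely on independent assignment with a common probability, and identification refers to the distribution of one unit's record. The number $K$ in Theorem \ref{t1} is not explicit. Our construction does not minimize the variance or the Lipschitz constant of the instrument, so the constant in Proposition \ref{p1} may be large. Efficient instruments, and sharp bounds at degrees one and two, remain to be found.

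\appendix
\section*{Appendix}
\section{Proofs}

\subsection{Two standard facts}\label{facts}
Let $I(x)\equiv x\log(x/p)+(1-x)\log\{(1-x)/q\}$. This function is continuous and strictly convex on $[0,1]$, has its minimum $0$ at $p$, and satisfies $I(x)\sim(x-p)^2/(2pq)$ as $x\to p$. By \citet[Section 11.1]{cover},
\begin{equation}\label{ld}
\frac{e^{-nI(t/n)}}{n+1}\le b_n(t)\le e^{-nI(t/n)}.
\end{equation}

Next, let $\nu$ be the number of distinct primes dividing $n$. By inclusion and exclusion, an interval of length $\sqrt n$ contains at least $\sqrt n\,\varphi(n)/n-2^\nu\ge\sqrt n\,2^{-\nu}-2^\nu$ integers coprime to $n$. The divisor bound gives $2^\nu=n^{o(1)}$. Hence this count tends to infinity with $n$, uniformly in the location of the interval.

\subsection{Proof for Theorem \ref{t1}}
Let $h$ satisfy the hypothesis of (i). For $x\in[0,1]$, define a function $h_x$ on $[0,1]$ by extending the pieces adjacent to $x$. On $[0,x)$ it is the polynomial that $h$ follows just left of $x$. On $(x,1]$ it is the polynomial that $h$ follows just right of $x$. At $x$ it equals $h(x)$. If $x$ is not a knot, $h_x$ is a single polynomial.

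\paragraph{Step 1: An identity from reduction modulo primes.} We show that
\begin{equation}\label{luc}
\sum_{s=0}^kb_k(s)\,B_r(h_{s/k})=0\qquad\text{for all }k,r\ge1.
\end{equation}
With the knots and a bound on the orders fixed, $h$ is described by a finite vector of coefficients and knot values. Since $p$ is rational, the equations $B_nh=0$, $n\ge n_0$, are linear in this vector with rational coefficients. Their solution space is therefore spanned by rational vectors. As \eqref{luc} is linear in $h$, we may assume that the vector is rational.

Fix $k$ and $r$. Let $\ell>r$ be a large prime that divides no denominator of $p$ or of this vector, and put $n=k\ell+r$. We compute modulo $\ell$ in the ring of rationals whose denominators are prime to $\ell$. Every $h(t/n)$ lies in this ring because $\ell\nmid n$. As in the congruence of \citet{lucas},
\[
(q+pu)^n\equiv(q+pu^\ell)^k(q+pu)^r\pmod\ell
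\]
as polynomials in $u$. So $b_n(s\ell+j)$ is congruent to $b_k(s)b_r(j)$ for $0\le s\le k$ and $0\le j\le r$, and all other $b_n(t)$ are congruent to zero. Moreover,
\[
\frac{s\ell+j}{n}-\frac sk=\frac{jk-sr}{kn}
\]
has the sign of $j/r-s/k$ and tends to zero as $\ell\to\infty$. For large $\ell$, therefore, $h((s\ell+j)/n)$ and $h_{s/k}(j/r)$ are either both equal to $h(s/k)$ or are values of the same polynomial. Their arguments are congruent modulo $\ell$, so the two values are congruent. Hence the left side of \eqref{luc} is congruent to $B_nh=0$. A fixed rational number that is congruent to zero modulo every large prime is zero.

\paragraph{Step 2: Functions with finite support.} Suppose $g$ vanishes outside a finite set of rationals and $B_kg=0$ for all $k\ge1$. We show that $g=0$. Let $k\to\infty$ through common multiples of the denominators. For $z\in\{0,1\}$, $\Pr(X_k=z)=e^{-kI(z)}$. For $0<z<1$, Stirling's formula gives
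\[
\Pr(X_k=z)=\frac{e^{-kI(z)}}{\sqrt{2\pi kz(1-z)}}\left[1+\frac1{12k}\left\{1-\frac1{z(1-z)}\right\}+O(k^{-2})\right].
\]
If $g\neq0$, at most two points of its support minimize $I$, and all other terms of $B_kg$ are exponentially smaller. So there are exactly two such points $z\neq z'$, and $\Pr(X_k=z)/\Pr(X_k=z')$ converges exponentially fast to a nonzero constant. The factor $k^{-1/2}$ rules out one endpoint paired with an interior point. For two interior points, the terms in $1/k$ force $z(1-z)=z'(1-z')$. In all remaining cases, then, $z'=1-z$. But $I(z)-I(1-z)=(2z-1)\log(q/p)\neq0$, a contradiction.

\paragraph{Step 3: Step functions.} Suppose all pieces of $h$ are constant. We show that $h=0$. For each $r\ge1$, the function $g(x)=B_r(h_x)-B_1(h_x)$ vanishes off the knots, and $B_kg=0$ for all $k\ge1$ by \eqref{luc}. By Step 2, $B_r(h_z)$ does not depend on $r$ at any knot $z$.

At an interior knot, write $h_z(y)=a+J\,1\{y>z\}+c\,1\{y=z\}$. Then
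\[
J\Pr(X_r>z)+c\Pr(X_r=z)=Jp\qquad\text{for all }r\ge1.
\]
As $r\to\infty$, the left side tends to $0$, $J/2$ or $J$. Since $p\notin\{0,1/2,1\}$, we get $J=0$. Taking $r$ with $rz$ an integer then gives $c=0$. At $z=0$ or $z=1$, we have $h_z(y)=a+c\,1\{y=z\}$, and $cq^r$ or $cp^r$ is constant in $r$, so again $c=0$. Thus $h$ is constant, and the constant is zero.

\paragraph{Step 4: Polynomials.} Suppose $P$ is a polynomial with $B_rP=0$ for all $r\ge1$. We show that $P(x)=c(x-p)$. Let $\kappa_j$ be the $j$th cumulant of the Bernoulli$(p)$ distribution. For $j\ge1$, the moment $\E\{(rX_r)^j\}$ is a polynomial in $r$ of order at most $j$, with no constant term and with linear coefficient $\kappa_j$. So $B_rP$ is a polynomial in $1/r$. If $P$ has order $d\ge2$ and leading coefficient $a_d$, the coefficient of $r^{1-d}$ is $a_d\kappa_d$, and so $\kappa_d=0$.

The classical recursion $\kappa_2=pq$, $\kappa_{j+1}=pq\,\mathrm d\kappa_j/\mathrm dp$ shows by induction that
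\[
\kappa_d=\sum_{j=1}^{d-1}e_jp^jq^{d-j},\qquad e_j\in\mathbb Z,\quad e_1=1,\quad e_{d-1}=\pm1.
\]
(Up to sign, the $e_j$ are Eulerian numbers.) By the rational root theorem, $\kappa_d=0$ forces $p/q=1$, which is excluded. So $P$ is affine, and $P(p)=B_1P=0$.

\paragraph{Step 5: Proof of (i).} For fixed $r\ge1$, the map $x\mapsto B_r(h_x)$ is a step function with rational knots. By \eqref{luc} it satisfies the hypothesis of (i), so by Step 3 it is zero. Thus $B_r(h_x)=0$ for all $x$ and all $r\ge1$. By Step 4, each piece of $h$ is a multiple of $x-p$. If $c_-$ and $c_+$ are the multiples on the two sides of an interior knot $z$, then $0=B_1(h_z)=pq(c_+-c_-)$. So all pieces have the same multiple $c$. At any knot $z$ we now have
\[
0=B_r(h_z)=\{h(z)-c(z-p)\}\Pr(X_r=z),
\]
and taking $r$ with $rz$ an integer gives $h(z)=c(z-p)$.

\paragraph{Step 6: Proof of (ii).} Let $V$ be the finite-dimensional space spanned by $1_A$ and the components of $1_Af$. The subspaces $\{h\in V:B_1h=\dots=B_Kh=0\}$ decrease in $K$, so they are eventually constant. By (i), there is a $K$ for which this subspace contains only multiples of $x-p$.

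Since $D_i$ is independent of $S_i$, we have $a'\zeta=\E\{h(S_i)Y_i\}$, where
\[
h(x)=\frac{1_A(x)}{\Pr(S_i\in A)}\,a'\,\mathrm{Var}\{f(S_i)\mid S_i\in A\}^{-1}\big[f(x)-\E\{f(S_i)\mid S_i\in A\}\big].
\]
This $h$ lies in $V$, and it is nonzero because $\E\{h(S_i)f(S_i)\}=a$. Either $B_nh\neq0$ for some $1\le n\le K$, or $h(x)=c(x-p)$ with $c\neq0$, in which case $B_0h=-cp\neq0$. Choose $n\le K$ with $B_nh\neq0$, and set $\theta(\gamma)=v\,1\{\gamma=n\}/(\pi_nB_nh)$. \qed

\subsection{Proofs for Theorems \ref{t2} and \ref{t3}}
\begin{lemma}\label{l1}
Let $r\ge0$, and let $g_1,g_2,\dots$ be polynomials of order at most $r$ with $\sum_n\sum_tb_n(t)|g_n(t)|<\infty$. Suppose that
\begin{equation}\label{ker}
\sum_{k\ge1}b_{kn}(ka)\,g_{kn}(ka)=0\qquad\text{whenever }1\le a\le n\text{ and }\gcd(a,n)=1.
\end{equation}
Then $g_n=0$ for every $n$ with $\varphi(n)>r$.
\end{lemma}

\begin{proof}
Let $M_n=\max_{t\in\{0,\dots,n\}}|g_n(t)|$. For any distinct integers $a_0,\dots,a_r$ in $[0,n]$, Lagrange interpolation gives
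\begin{equation}\label{lag}
M_n\le(r+1)n^r\max_j|g_n(a_j)|.
\end{equation}
At the $r+1$ integers closest to $np$, $b_n$ is at least a constant times $n^{-1/2}$. Summability and \eqref{lag} then give $M_n=O(n^{r+1})$. So $U_K\equiv\sup_{n\ge K}M_n/n^{r+1}$ is finite.

For $K$ large and $n\ge K$, Appendix \ref{facts} provides $r+1$ integers in $[1,np/2]$ that are coprime to $n$. For each such integer $a$, \eqref{ld} gives
\[
\frac{b_{kn}(ka)}{b_n(a)}\le(n+1)e^{-(k-1)nI(a/n)}\le(n+1)e^{-(k-1)nI(p/2)}.
\]
Solve \eqref{ker} for $g_n(a)$ and apply \eqref{lag} at these integers:
\[
\frac{M_n}{n^{r+1}}\le U_K\cdot(r+1)n^r(n+1)\sum_{k\ge2}k^{r+1}e^{-(k-1)nI(p/2)}.
\]
The factor multiplying $U_K$ tends to zero with $n$. For large $K$ we obtain $U_K\le U_K/2$, so $g_n=0$ for all $n\ge K$.

Now use downward induction on the $n<K$ with $\varphi(n)>r$. Since $\varphi(kn)\ge\varphi(n)$, we already know that $g_{kn}=0$ for $k\ge2$. By \eqref{ker}, $g_n$ has $\varphi(n)>r$ roots, so it is zero.
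\end{proof}

\paragraph{Identification.} The probability $p=\E(D_i)$ is identified. For a positive share $a/n$ in lowest terms,
\begin{align}
\Pr(S_i=a/n)&=\sum_{k\ge1}\pi_{kn}b_{kn}(ka),\label{o1}\\
\E[Y_i1\{S_i=a/n\}\mid D_i=d]&=\sum_{k\ge1}\pi_{kn}b_{kn}(ka)\,m_{kn}(d,ka).\label{o2}
\end{align}
Take two models with the same observable distribution, and mark the second with tildes. By \eqref{o1}, Lemma \ref{l1} applies with $r=0$ to $g_n=\pi_n-\tilde\pi_n$. So $\pi_n=\tilde\pi_n$ for $n\ge1$, and hence for $n=0$.

By \eqref{o2}, the lemma then applies to $g_n(t)=\pi_n\{m_n(d,t)-\tilde m_n(d,t)\}$. Summability follows from $\E|Y_i|<\infty$. This proves Theorem \ref{t3}(i). It also proves Theorem \ref{t2}(ii), because $\varphi(n)>1$ for $n\ge3$.

Under Assumption \ref{a1}, subtract \eqref{o2} at $d=0$ from \eqref{o2} at $d=1$, and apply the lemma with $r=0$ to $\pi_n\{\mu^{de}(n)-\tilde\mu^{de}(n)\}$. This identifies $\pi_n\mu^{de}(n)$ for $n\ge1$. The case $n=0$ follows from $\E(Y_i\mid D_i=1)-\E(Y_i\mid D_i=0)=\sum_{n\ge0}\pi_n\mu^{de}(n)$. This proves Theorem \ref{t2}(i).

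\paragraph{Failure of identification.} Take polynomials $g_0,g_1,\dots$ that vanish outside the finite set of degrees on which outcomes overlap. Suppose they satisfy \eqref{ker} and its analogue at the share zero,
\begin{equation}\label{ker0}
\sum_{n\ge0}q^ng_n(0)=0.
\end{equation}
The distribution $Q$ is nondegenerate and has a finite mean. So there is a bounded function $\xi$ with $\int\xi\,dQ=0$ and $\int y\,\xi(y)\,dQ(y)=1$; a rescaled and centered indicator of a half-line will do. For both values of $d$, add the signed measure $\pi_n^{-1}g_n(t)\,\xi\,dQ$ to the distribution of $Y_i(d,t)$ given $\gamma_i=n$. If the values $g_n(t)$ are small enough, overlap ensures that the result is a probability distribution. Keep the network, and draw the potential outcomes independently from these new distributions. By \eqref{ker} and \eqref{ker0}, the distribution of $(Y_i,D_i,S_i)$ is unchanged, while $m_n(d,t)$ moves by $g_n(t)/\pi_n$.

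For Theorem \ref{t2}(iii), take any small $u_1,u_2$ and set
\[
g_2(t)=u_2(t-1),\qquad g_1(t)=u_1(t-1)-pu_2,\qquad g_0=q(u_1+u_2).
\]
The equations at the shares $1/2$, $1$ and $0$ are $g_2(1)=0$, $pg_1(1)+p^2g_2(2)=0$ and $g_0+qg_1(0)+q^2g_2(0)=0$, and all three hold. Assumption \ref{a1} is preserved, and $\lambda^{se}(n)$ moves by $u_n/\pi_n$ for $n=1,2$. The numerator of $\beta_{\bar d}=\sum_{n\ge1}\pi_n\lambda^{se}(n)/\sum_{n\ge1}(\pi_n/n)$ moves by $u_1+u_2$.

For Theorem \ref{t3}(ii), let $g_n(t)=\epsilon\prod_a(t-a)$, where $a$ runs over the integers in $[1,n]$ coprime to $n$. Its order is $\varphi(n)\le r$. Go through the proper divisors $k$ of $n$ in decreasing order. For each, choose $g_k$ of order less than $\varphi(k)\le r$ by interpolation, so that \eqref{ker} holds at the $\varphi(k)$ positive shares with reduced denominator $k$. Choose the constant $g_0$ to satisfy \eqref{ker0}, and set all other polynomials to zero. Everything is proportional to $\epsilon$, which can be taken small. Since $g_n(1)=0\neq g_n(0)$, the effect $\lambda^{se}(d,1,n)$ changes. \qed

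\subsection{Proof for Theorem \ref{t4}}
We correct one degree at a time, by adding narrow bumps at shares that no smaller degree can produce. The bumps approach $p$ slowly. At degree $n$, the new bumps then sit at far more likely shares than the earlier bumps whose effect they cancel, so they can be very small.

Fix $n_0\ge2$, a real number $\omega$, and a function $h_{n_0}\in C^\infty[0,1]$ that equals $\omega(x-p)$ near $p$. For each $n>n_0$, choose fractions $x_n^\pm=t_n^\pm/n\in(0,1)\setminus\{p\}$ in lowest terms, such that
\begin{equation}\label{loc}
|x_n^\pm-(p\pm n^{-1/4})|\le n^{-1/2}\qquad\text{for all large }n.
\end{equation}
Appendix \ref{facts} shows that this is possible. Let $\psi$ be smooth, with values in $[0,1]$, support in $(-1,1)$, and $\psi(0)=1$. Put
\[
\psi_n^\pm(x)=\psi\!\left(\frac{x-x_n^\pm}{\delta_n^\pm}\right),\qquad\delta_n^\pm=\min\{n^{-3},\,|x_n^\pm-p|/2\}.
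\]
Given coefficients $c_n^\pm$, define
\[
h_n=h_{n-1}+c_n^-\psi_n^-+c_n^+\psi_n^+,\qquad v_n(x)=h_n(x)-\omega(x-p).
\]
If $\psi_k^\pm(t/n)\neq0$, then either $t/n=x_k^\pm$, so that $k$ divides $n$, or $1/(kn)\le|t/n-x_k^\pm|<k^{-3}$, so that $n>k^2$. Consequently,
\begin{equation}\label{hit}
\psi_k^\pm(t/n)\neq0\quad\Longrightarrow\quad(n,t)=(k,t_k^\pm)\ \text{ or }\ n\ge2k.
\end{equation}

\begin{lemma}\label{l2}
Suppose $|c_n^\pm|\,b_n(t_n^\pm)\le nB_n|v_{n-1}|$ for all large $n$. Then $h_n$ converges to a function $h\in C^\infty[0,1]$. For each $n\ge n_0$, $h$ agrees with $h_n$ at all fractions with denominator at most $n$.
\end{lemma}

\begin{proof}
By \eqref{hit}, $v_{n-1}(t/n)\neq0$ only if $t/n$ lies in the support of $v_{n_0}$ or of some $\psi_k^\pm$ with $k\le n/2$. For $k$ above a fixed threshold, \eqref{loc} puts the latter support at distance at least $0.95k^{-1/4}\ge1.1n^{-1/4}$ from $p$. The finitely many remaining supports are at a fixed positive distance from $p$. So for large $n$,
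\[
v_{n-1}(t/n)\neq0\quad\Longrightarrow\quad|t/n-p|\ge1.1\,n^{-1/4}.
\]
By \eqref{ld}, \eqref{loc} and the behavior of $I$ near $p$, for large $n$,
\[
B_n|v_{n-1}|\le(n+1)\|v_{n-1}\|_\infty\,e^{-0.6\sqrt n/(pq)},\qquad b_n(t_n^\pm)\ge\frac{e^{-0.55\sqrt n/(pq)}}{n+1}.
\]
Since $pq\le1/4$, it follows that for large $n$,
\[
|c_n^\pm|\le n(n+1)^2e^{-\sqrt n/5}\|v_{n-1}\|_\infty\le e^{-\sqrt n/10}\|v_{n-1}\|_\infty.
\]
Thus $\|v_n\|_\infty\le(1+2e^{-\sqrt n/10})\|v_{n-1}\|_\infty$. The product of these factors converges, so the norms are bounded and $c_n^\pm=O(e^{-\sqrt n/10})$. The $j$th derivative of $\psi_n^\pm$ is $O(n^{3j})$. Hence the series of bumps and all its differentiated series converge uniformly, and $h$ is smooth. The last claim follows from \eqref{hit}.
\end{proof}

\paragraph{Necessity.} Let $h$ be continuous and degree-centered, with $L_nh=\omega_n$. The equations for $n=0,1,2$ give $h(0)=h(1)=h(1/2)=0$ in turn. So $\omega_1=\omega_2=0$. Continuity and the law of large numbers give $h(p)=\lim_nB_nh=0$.

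Suppose $p$ has reduced denominator $k\in\{3,4,6\}$. The only fractions in $[0,1]$ with that reduced denominator are $p$ and $q$. If $k=3$ or $k=4$, then $h$ vanishes at every $t/k$ other than $q$. So $B_kh=0$ gives $h(q)=0$, and $\omega_k=0$.

If $p=1/6$, the equations $B_3h=0$ and $L_3h=\omega_3$ give $h(1/3)=-2\omega_3/5$ and $h(2/3)=2\omega_3$. Put $y_t=6^6b_6(t)h(t/6)$. Then $y_0=y_1=y_3=y_6=0$, $y_2=-3750\omega_3$ and $y_4=750\omega_3$. From $B_6h=0$ we get $y_5=3000\omega_3$. Hence
\[
\omega_6=\frac{\sum_tty_t}{6^6pq}=\frac{10500}{6480}\,\omega_3=\frac{175}{108}\,\omega_3.
\]
The case $p=5/6$ follows on replacing $h(x)$ by $-h(1-x)$. This reflection exchanges $p$ and $q$, and it preserves degree-centering and every $L_nh$.

\paragraph{Sufficiency.} Let $\omega$ be the eventual value of $\omega_n$. Take $n_0=2$ and $h_2(x)=\omega(x-p)\chi(x)$, where $\chi$ is smooth, equals one near $p$, and vanishes on $\{0,1/2,1\}\setminus\{p\}$. Then $h_2$ vanishes at $0$, $1/2$ and $1$, which gives the required equations for $n\le2$.

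For $n\ge3$, we have $\varphi(n)\ge2$, with equality only for $n\in\{3,4,6\}$. So $x_n^-$ and $x_n^+$ can be chosen distinct, unless $n\in\{3,4,6\}$ is the reduced denominator of $p$. When they are distinct, put $y^\pm=c_n^\pm b_n(t_n^\pm)$. The function $x-p$ has $B_n=0$ and $L_n=1$. By \eqref{hit}, the equations $B_nh_n=0$ and $L_nh_n=\omega_n$ are therefore equivalent to
\begin{align*}
y^-+y^+&=-\sum_tb_n(t)v_{n-1}(t/n),\\
t_n^-y^-+t_n^+y^+&=pq(\omega_n-\omega)-\sum_tt\,b_n(t)v_{n-1}(t/n).
\end{align*}
This system has a unique solution. For large $n$ we have $\omega_n=\omega$, and the solution is
\[
y^\pm=-\sum_t\frac{t-t_n^\mp}{t_n^\pm-t_n^\mp}\,b_n(t)v_{n-1}(t/n),\qquad\text{so that}\quad|y^\pm|\le nB_n|v_{n-1}|.
\]
At the exceptional degree, if there is one, take $x_n^\pm=q$ and $c_n^-=0$, and choose $c_n^+$ so that $B_nh_n=0$.

Lemma \ref{l2} gives a smooth degree-centered $h$ with $L_nh=\omega_n$ at every degree except possibly the exceptional one. At that degree, the necessity part shows that $L_nh$ takes the value prescribed in \eqref{exc}, which is $\omega_n$. Finally, \eqref{main} is \eqref{iv2} with $\omega_n=1\{n\ge3\}$. \qed

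\subsection{Proof for Theorem \ref{t5}}
The reflection $h(x)\mapsto-h(1-x)$ exchanges $p$ and $q$ and turns $W_h(t,n)$ into $W_h(n+1-t,n)$. So we may assume $p\le1/2$.

\paragraph{Part (i).} Suppose $h$ is negative somewhere on $[p,1]$. By continuity, $h\le-\delta<0$ on some interval $[a,a']$ with $p<a<a'<1$. For $t=\lceil na\rceil$ and large $n$, \eqref{ld} gives
\[
W_h(t,n)\le-\frac{\delta\,e^{-nI(t/n)}}{n+1}+(n+1)\|h\|_\infty e^{-nI(a')}.
\]
This is eventually negative, because $I(t/n)\to I(a)<I(a')$. That contradicts sign preservation, so $h\ge0$ on $[p,1]$. If $n\le1/p$, every positive share $t/n$ lies in $[p,1]$, and $h(0)=0$. All terms of $B_nh=0$ are then nonnegative, so all are zero.

\paragraph{Part (ii).} Use the construction above with $n_0=n_p\ge2$, $\omega=1$ and $h_{n_0}(x)=(x-p)\chi(x)$. Here $\chi\ge0$ is smooth and equals one near $p$, and its zeros are exactly the fractions other than $p$ with denominator at most $n_p$. Then $B_nh_{n_0}=0$ for $0\le n\le n_p$.

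For $n>n_p$, we can choose $x_n^-<p<x_n^+$: use \eqref{loc} for large $n$, and $1/n$ and $(n-1)/n$ otherwise. If $B_nh_{n-1}>0$, set $c_n^-=-B_nh_{n-1}/b_n(t_n^-)$ and $c_n^+=0$. Otherwise set $c_n^+=-B_nh_{n-1}/b_n(t_n^+)$ and $c_n^-=0$. In both cases $B_nh_n=0$. Since $B_nh_{n-1}=B_nv_{n-1}$, Lemma \ref{l2} applies and gives a smooth degree-centered $h$.

Only nonpositive bumps were added to the left of $p$, and only nonnegative bumps to the right. Hence $h(p)=0$ and
\[
(x-p)h(x)\ge(x-p)^2\chi(x)\ge0.
\]
If $t/n\ge p$, all terms of $W_h(t,n)$ are nonnegative. If $t/n<p$, then $W_h(t,n)=-\sum_{s<t}b_n(s)h(s/n)\ge0$. So $h$ is sign-preserving. For $n>n_p$, the displayed lower bound is positive at $x=1/n$, so $L_nh>0$. \qed

\subsection{Proof for Proposition \ref{p1}}
The estimator is computed from the sample means of the products of $(1,D_i,h(S_i))$ with $(1,D_i,S_i,Y_i)$. Since $h$ is Lipschitz and outcomes are bounded, using recorded shares changes each mean by $O(\epsilon_N)$.

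With exact shares, the $i$th summand is bounded and depends only on the treatments of $i$ and its neighbors. It is therefore uncorrelated with all but at most $1+\Delta_N^2$ of the summands. Each mean is unbiased for its population counterpart and has variance $O((1+\Delta_N^2)/N)$.

The population cross-moment matrix of instruments and regressors has bounded entries and determinant $pq\,\E\{h(S_i)S_i\}$, so its inverse is bounded. The same bound on the determinant implies $\Delta_N\ge1$. The errors in the sample means thus carry over to the coefficient at the stated rate. \qed

\end{document}
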